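# COMPLETE SETS OF GLOBAL MINIMIZERS FOR 1-DIMENSIONAL $L^1pTV$, FOR $0<p<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete one-dimensional $L^1pTV$ functional on $m+1$ samples, with fixed or free boundary conditions. For $0<p<1$, the algorithm of Moon and Asaki returns local minimizers for all values of the parameter $\lambda$. We give an algorithm that returns a smallest set containing a global minimizer for every $\lambda>0$. If this set has $N$ elements, the algorithm uses $O(m^2(N+\log m))$ exact real operations. We then estimate $N$ for each fixed $0<p<1$. For independent samples with densities at most $\Phi/(1+t^2)$, such as a bounded signal in Gaussian or Laplace noise, the expected value of $N$ is $O(\Phi m^3)$ up to logarithmic factors. The nonconvex problem is then solved globally for all $\lambda$ in expected polynomial time. In the worst case $N=m^{\Theta(\log m)}$, even for monotone data.

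## 1. Introduction

The subject of this paper is the family of 1D discrete $L^1pTV$ problems

$$V(\lambda)=\min_{u\in\mathbb R^{m+1}}\left\{G_p(u)\equiv\sum_{i=0}^{m-1}|u_{i+1}-u_i|^p+\lambda\sum_{i=0}^m|f_i-u_i|\right\},\qquad \lambda>0. \tag{1}$$

Here $0<p\le1$, the data $f\in\mathbb R^{m+1}$ are given, and the boundary conditions are either free or fixed ($u_0=f_0$, $u_m=f_m$). We call a set of admissible vectors *complete* if it contains a global minimizer for every $\lambda>0$. We write $N(f)$ for the smallest size of a complete set.

Moon and Asaki [14] introduced a hyperplane traversal algorithm for (1). For $p=1$ it produces a complete set [14, Theorem 5.1]. For $p<1$ its output is only asserted to be locally optimal, which can be a much weaker property (see Remark 2.1). Our main result gives global minimizers for all $\lambda$ in the nonconvex range and describes how many are needed. An *operation* is an exact arithmetic operation, a comparison of real numbers, or an evaluation of $t^p$.

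**Theorem 1.1.** *Let $m\ge2$ and $0<p<1$, and impose either boundary condition.*

*(a) For every $f$, Algorithm 4.1 returns a complete set of size $N(f)$, with the interval of $\lambda$ on which each member is optimal, in $O(m^2(N(f)+\log m))$ operations.*

*(b) If $f_0,\dots,f_m$ are independent, with densities satisfying $\rho_i(t)\le\Phi/(1+t^2)$ for some $\Phi\ge1$, then, for an absolute constant $C$,*

$$\mathbb E\,N(f)\le\frac{C\,\Phi\,m^3}{1-p}\left(\log^2m+\log\frac{\Phi}{1-p}\right). \tag{2}$$

*(c) For fixed $p$, as $m\to\infty$,*

$$m^{\frac1{16}\log_2m-O(1)}\ \le\ \max_{f\in\mathbb R^{m+1}}N(f)\ \le\ m^{\frac12\log_2m+O(1)}.$$

*The lower bound holds already for nondecreasing data.*

Parts (a) and (b) give expected polynomial time on noisy data. Part (c) shows that some assumption on the data is necessary, since no algorithm can list a complete set for every $f$ in a number of operations polynomial in $m$. This behavior does not occur at either end of the range of $p$. For $p=1$, the thresholds in [14] have the form $2/Q$ with $Q$ an integer of size $O(m)$. For the Potts model ($p=0$), the penalty takes at most $m+1$ values. In both cases $O(m)$ minimizers suffice.

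Exact methods have concentrated on these two end cases. For $p=1$ and one $\lambda$, Kolmogorov, Pock and Rolinek [11] give a nearly linear algorithm. Lu [13] computes solution paths for total variation with general convex piecewise linear fidelity terms. We claim no improvement for $p=1$. For the Potts model, Friedrich, Kempe, Liebscher and Winkler [7] treat all parameter values, and Weinmann, Storath and Demaret [20] give a quadratic algorithm for $L^1$ fidelity.

Storath, Weinmann and Unser [19] solve the $p=1$ problem by restricting $u$ to the data values, a reduction going back to Alliney [1], and applying the Viterbi algorithm. That route also works for $p<1$ at a single $\lambda$. The main difficulty in (1) is therefore the dependence on $\lambda$, and parts (b) and (c) are our principal contributions.

We treat (1) as a parametric shortest path problem, using the search over $\lambda$ of Eisner and Severance [6]. For graphs with $n$ vertices and arbitrary affine weights, Gusfield [10] bounded the number of breakpoints by $n^{O(\log n)}$, and our upper bound in (c) adapts his halving argument. Lower bounds $n^{\Omega(\log n)}$ are due to Carstensen [3] and Mulmuley and Shah [15], and for planar graphs to Gajjar and Radhakrishnan [8]. Those constructions choose the weights freely, whereas in (1) all weights come from one signal. We show that a linear ramp has a whole lattice of tied minimizers, and that small perturbations of the ramp realize the required weights on this lattice.

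Part (b) is a smoothed analysis in the sense of Spielman and Teng [18]. Polynomial bounds of this kind are known for bicriteria problems with independently perturbed linear coefficients [2] and for the Lasso path [12, 17]. The proof in [17] also uses a one-dimensional crossing identity. In our problem the same random samples enter both terms of the objective, and they do so nonlinearly. We use the different degrees of homogeneity of the two terms to trade a change in $\lambda$ for changes in individual samples.

The model (1) combines the $L^1$ fidelity analyzed by Chan and Esedoḡlu [4] with the concave penalty proposed by Chartrand [5]. Its dependence on $\lambda$ is used in [14] to detect scales in data, which is one reason to ask for all $\lambda$ at once.

Section 2 reduces (1) to a shortest path problem. Section 3 solves it for one $\lambda$. Section 4 gives the algorithm for all $\lambda$ and proves part (a) and the upper bound in (c). Section 5 proves (b), Section 6 proves the lower bound in (c), and Section 7 contains closing remarks.

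## 2. Properties of the discrete $L^1pTV$ function

Write $G_p(u)=A(u)+\lambda B(u)$, where

$$A(u)=\sum_{i=0}^{m-1}|u_{i+1}-u_i|^p,\qquad B(u)=\sum_{i=0}^m|f_i-u_i|.$$

We frequently use the inequality $|x+y|^p\le|x|^p+|y|^p$. The lemmas and theorems of Sections 2–4 hold for $0<p\le1$.

**Definition 2.1.** As in [14], a *cluster* of $u$ is a maximal interval of indices on which $u$ is constant. An *anchor* of $u$ is an index $i$ with $u_i=f_i$.

The first lemma is a form of the observation in [14] that minimizers can be found at intersections of the hyperplanes where $G_p$ is nonsmooth. Compare also [19, Theorem 1].

**Lemma 2.1.** *For every $\lambda>0$, there is a global minimizer in which every cluster contains an anchor. This also holds if one end is fixed and the other is free.*

*Proof.* Minimizers exist because $G_p$ is continuous and coercive. Choose one for which the number of clusters plus the number of clusters without an anchor is smallest.

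Suppose that a cluster $C$, with value $x_0$, has no anchor. Then $C$ contains no fixed end. Let $Z$ consist of the values $f_i$, $i\in C$, and the values of the clusters adjacent to $C$. Thus $x_0\notin Z$.

As a function of the common value on $C$, the objective is concave on the component of $\mathbb R\setminus Z$ containing $x_0$. It has a minimum at the interior point $x_0$, so it is constant on the closure of this component. Move $C$ to a finite endpoint of the component. The result is a minimizer in which $C$ has gained an anchor or merged with a neighbor. This contradicts our choice. □

**Definition 2.2.** The *anchor graph* has vertices $0,\dots,m$. For $a<b$ it has an edge $(a,b)$ of weight $A_{ab}+\lambda B_{ab}$, where

$$A_{ab}=|f_b-f_a|^p,\qquad B_{ab}=\min_{a\le s<b}\left\{\sum_{a<i\le s}|f_i-f_a|+\sum_{s<i<b}|f_i-f_b|\right\}. \tag{3}$$

For fixed boundary conditions, a *path* runs from $0$ to $m$. For free boundary conditions, it runs from an added source to an added sink. The edge from the source to $b$ has weight $\lambda\sum_{i<b}|f_i-f_b|$, and the edge from $a$ to the sink has weight $\lambda\sum_{i>a}|f_i-f_a|$. We write $A_P+\lambda B_P$ for the weight of a path $P$.

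**Lemma 2.2.** *Each path $P$ gives an admissible vector $u^P$, with entries among the data values, such that $A(u^P)=A_P$ and $B(u^P)=B_P$. Moreover,*

$$V(\lambda)=\min_P\,(A_P+\lambda B_P). \tag{4}$$

*Proof.* For each edge $(a,b)$ of $P$, choose a minimizing $s$ in (3). Set $u^P=f_a$ on $[a,s]$ and $u^P=f_b$ on $[s+1,b]$. In the free case, extend $u^P$ by constants to the two ends. This proves the first assertion and the inequality $\le$ in (4).

Conversely, take $u$ as in Lemma 2.1 and let $P$ pass through all its anchors. Between consecutive anchors $u$ has at most one jump, since two jumps would enclose a cluster without an anchor. Similarly, it has no jump before the first anchor or after the last. Hence $G_p(u)\ge A_P+\lambda B_P$. □

Thus $V$ is concave and piecewise affine on $(0,\infty)$. A *piece* is a maximal interval of positive length on which $V$ is affine, and a *breakpoint* is a point where two pieces meet. A path *represents* a piece if its weight equals $V$ on that piece.

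**Lemma 2.3.** *$N(f)$ is the number of pieces of $V$.*

*Proof.* By (4), each piece is represented by a path, and the corresponding vectors form a complete set. Conversely, $V$ is the minimum of the affine functions $A(u)+\lambda B(u)$ over any finite complete set. Each of these functions accounts for at most one piece. □

**Remark 2.1.** Let $p<1$, let the boundary be free, and let $\bar u$ be constant and equal to a median of $f$. Comparing $u$ with the constant vector of value $u_0$ gives $B(u)\ge B(\bar u)-m\sum_i|u_{i+1}-u_i|$. Since $t^p\ge\lambda mt$ for small $t\geq 0$, the single vector $\bar u$ is a local minimizer for every $\lambda>0$. Local optimality alone therefore need not carry any information about the scales in $f$.

## 3. Global Minimizers for a fixed $\lambda$

For $\lambda\ge0$, let $\mathrm{SP}(\lambda)$ be a path that minimizes the pair $(A_P+\lambda B_P,\ B_P)$ lexicographically. It represents the piece immediately to the right of $\lambda$.

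**Theorem 3.1.** *After $O(m^2\log m)$ operations that do not depend on $\lambda$, the path $\mathrm{SP}(\lambda)$ can be computed in $O(m^2)$ operations. For $\lambda>0$, it gives a global minimizer of (1).*

The anchor graph is acyclic and has $O(m^2)$ edges. The theorem therefore follows from the usual shortest path recursion, Lemma 2.2, and the next lemma. The stack used in its proof is a standard device in dynamic programming; see [9].

**Lemma 3.1.** *All edge weights, and a minimizing $s$ for every edge in (3), can be computed in $O(m^2\log m)$ operations.*

*Proof.* Sort the data values. Tabulate $S_s(x)=\sum_{i\le s}|f_i-x|$ for all $s$ and all data values $x$, using $O(m^2)$ operations. This table gives the weights at the source and sink.

Fix $a$ and put $H_s(x)=S_s(f_a)-S_s(x)$. Then

$$B_{ab}=S_b(f_b)-S_a(f_a)+\min_{a\le s<b}H_s(f_b).$$

For $s<s'$, the function $H_{s'}-H_s$ is concave and vanishes at $f_a$. If it is negative at some $x>f_a$, it is therefore negative at all larger $x$. Consider the increasing list of data values above $f_a$. The entries at which $H_{s'}$ is strictly smaller than every $H_s$, $a\le s<s'$, form a final segment of this list.

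Insert $H_a,H_{a+1},\dots$ in order. Store their current minimum on the list as a stack of consecutive blocks, each labeled by a minimizing $s$. To insert $H_{s'}$, pop the last block as long as $H_{s'}$ is strictly smaller at that block's first entry. Then find the start of the final segment by binary search in the last surviving block, if there is one. Shorten that block and push the final segment if it is nonempty.

Each insertion pushes at most one block, so its amortized cost is $O(\log m)$. If $f_b>f_a$, one binary search after the insertion of $H_{b-1}$ gives $B_{ab}$. Values below $f_a$ are handled symmetrically, and $H_s(f_a)=0$ for every $s$. The cost for each $a$ is $O(m\log m)$. □

## 4. Global Minimizers for all $\lambda$

We now apply the search of Eisner and Severance [6] to the anchor graph.

> **Algorithm 4.1.** (Global $L^1pTV$)
>
> Given $f$, $p$ and the boundary condition:
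>
> 1. Compute the edge weights by Lemma 3.1.
> 2. Set $P_0\leftarrow\mathrm{SP}(0)$, and let $P_\infty$ be the path through all of $0,1,\dots,m$.
> 3. Output $u^{P_0}$. If $B_{P_0}>0$, call Refine$(P_0,P_\infty)$.
>
> Refine$(P,Q)$:
>
> 1. Set $\lambda\leftarrow(A_Q-A_P)/(B_P-B_Q)$ and $R\leftarrow\mathrm{SP}(\lambda)$.
> 2. If $A_R+\lambda B_R=A_P+\lambda B_P$, output $\lambda$ and $u^Q$.
> 3. Otherwise, call Refine$(P,R)$ and then Refine$(R,Q)$.

**Theorem 4.1.** *Let $N=N(f)$. Algorithm 4.1 uses $O(m^2(N+\log m))$ operations. Its output is a sequence $u^{(1)},\lambda_1,u^{(2)},\dots,\lambda_{N-1},u^{(N)}$, where $\lambda_1<\dots<\lambda_{N-1}$ are the breakpoints and $u^{(k)}$ is a global minimizer on the $k$th piece.*

*Proof.* The path $P_0$ represents the first piece. The path $P_\infty$ represents the last, because $f$ is the only vector with $B(u)=0$. If $B_{P_0}=0$, these pieces coincide.

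Suppose Refine is called with paths representing distinct pieces, with that of $P$ on the left. Then $B_P>B_Q$. The two lines meet at a value $\lambda>0$ lying between the right endpoint of the first piece and the left endpoint of the second.

If $V(\lambda)$ equals the common value of the lines, concavity shows that both pieces extend to $\lambda$. They are then adjacent. Otherwise $\lambda$ belongs to neither piece, and $R$ represents a piece strictly between them.

Each call thus finds a new piece or a new breakpoint, and these are output from left to right. There are fewer than $2N$ calls, each costing $O(m^2)$ by Theorem 3.1. □

It remains to estimate $N(f)$. We begin with two deterministic bounds.

**Theorem 4.2.** *Let $k=\lceil\log_2m\rceil$. For every $f$,*

$$N(f)\le N_*:=(m+1)^2\,2^{k(k+5)/2}. \tag{5}$$

*If $f\in\{0,1,\dots,K\}^{m+1}$, then also $N(f)\le(m+1)K+1$.*

*Proof.* A sum or a minimum of concave piecewise affine functions has at most as many pieces as these functions have in total.

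Let $T_j$ be the largest value of $N$ for fixed boundary conditions and $1\le m\le2^j$. Then $T_0=1$. For $2\le m\le2^j$, put $c=\lfloor m/2\rfloor$. By Lemma 2.1,

$$V(\lambda)=\min_{x\in\{f_0,\dots,f_m\}}\left\{V^-_x(\lambda)+\lambda|x-f_c|+V^+_x(\lambda)\right\},$$

where $V_x^-$ and $V_x^+$ are the fixed-boundary optimal values for $(f_0,\dots,f_{c-1},x)$ and $(x,f_{c+1},\dots,f_m)$. Hence

$$T_j\le2(2^j+1)T_{j-1}\le2^{j+2}T_{j-1},$$

and $T_k\le2^{k(k+5)/2}$. For free boundary conditions, minimize also over the at most $(m+1)^2$ choices of $(u_0,u_m)$. This gives (5).

For integer data in $[0,K]$, the slopes $B_P$ of the pieces are distinct integers in $[0,(m+1)K]$. □

## 5. The Number of Minimizers for Noisy Data

From now on $0<p<1$.

**Theorem 5.1.** *If $f_0,\dots,f_m$ are independent, with densities $\rho_i(t)\le\Phi/(1+t^2)$ for some $\Phi\ge1$, then (2) holds.*

For example, let $f_i=\bar f_i+\sigma\zeta_i$, where $|\bar f_i|\le1$, $0<\sigma\le1$, and the $\zeta_i$ are independent standard Gaussian, Laplace or Cauchy variables. The hypothesis holds with $\Phi=O(1/\sigma)$, whatever the signal $\bar f$.

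The theorem rests on three lemmas, proved in the subsections below. The first controls what happens when a single sample varies. The second converts this into information about varying $\lambda$.

**Lemma 5.1.** *Fix $\lambda>0$, an index $i$, and the values $f_j$ for $j\ne i$. Let $W(t)$ be the optimal value of (1) when $f_i=t$. Then $W$ is differentiable except at $O(m^2)$ points, with an absolute implied constant.*

**Lemma 5.2.** *Under the hypothesis of Theorem 5.1, the expected number of breakpoints in a fixed interval $[\lambda',\lambda'']\subset(0,\infty)$ is*

$$O\!\left(\frac{\Phi m^3}{1-p}\log\frac{\lambda''}{\lambda'}\right).$$

**Lemma 5.3.** *If $0<g\le|f_i-f_j|\le\omega$ for all $i\ne j$, then all breakpoints lie in*

$$\left[\frac{(1-p)g^p}{(m+1)\omega},\ 2g^{p-1}\right]. \tag{6}$$

*Proof of Theorem 5.1.* Put $g=1/(\Phi(m+1)(m+2)N_*)$, with $N_*$ as in (5), and put $\omega=2/g$. For $i\ne j$, each of the events $|f_i-f_j|<g$ and $|f_i|>1/g$ has probability at most $2\Phi g$. The hypothesis of Lemma 5.3 therefore fails with probability at most $\Phi g(m+1)(m+2)=1/N_*$. By Theorem 4.2, this event contributes at most $1$ to $\mathbb E\,N(f)$.

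Outside this event, $N(f)$ is one plus the number of breakpoints in the deterministic interval (6). The logarithm of the ratio of its endpoints is

$$\log\frac{4(m+1)}{(1-p)g^2}=O\!\left(\log^2m+\log\frac\Phi{1-p}\right).$$

Lemma 5.2 now gives (2). □

### 5.1. Proof of Lemma 5.1

We use the following standard fact about lower envelopes [16]. Suppose that any two of $k$ continuous functions on an interval either coincide or agree at no more than two points. Then their minimum consists of at most $2k-1$ arcs of these functions.

Let $Y=\{f_j:j\ne i\}$, and let $J$ range over the at most $m+1$ components of $\mathbb R\setminus Y$. It suffices to count exceptional points in these intervals. Define

$$W_-(x)=\min\left\{\sum_{j<i}\big(|u_{j+1}-u_j|^p+\lambda|u_j-f_j|\big)\ \middle|\ u_i=x\right\},$$

with the given boundary condition at $0$ if $i>0$, and put $W_-=0$ if $i=0$. Define $W_+$ in the same way using the indices to the right of $i$. By Lemma 2.1,

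$$W(t)=\min_{x\in Y\cup\{t\}}\big\{W_-(x)+W_+(x)+\lambda|x-t|\big\}. \tag{7}$$

If $i$ is a fixed end, only $x=t$ is allowed in (7).

*Step 1: the last jump before $i$.* Suppose $i>0$. For $s<i$ and $y\in Y$, let $F_s(y)$ be the least cost on the indices $0,\dots,s$ subject to $u_s=y$. We omit inadmissible choices. Put

$$\Psi_s(t)=\min_{y\in Y}\big\{F_s(y)+|t-y|^p\big\}.$$

Apply Lemma 2.1 with the right end fixed at $t\notin Y$, and consider the last jump of the minimizer. This shows that $W_-(t)$ is the minimum of the functions

$$\Psi_s(t)+\lambda\sum_{s<j<i}|t-f_j|,\qquad0\le s<i, \tag{8}$$

together with $\lambda\sum_{j<i}|t-f_j|$ if the left end is free.

For $y<y'$, the function $|t-y|^p-|t-y'|^p$ is negative and strictly decreasing on $(-\infty,y]$. It is strictly increasing on $[y,y']$, and positive and strictly decreasing on $[y',\infty)$. It therefore takes each value at most twice. Thus $\Psi_s$ has at most $2m-1$ arcs, and at most $3m$ after we cut them at the points of $Y$.

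It follows that on each $J$ the function $W_-$ is the minimum of $k_J$ functions, where

$$\sum_Jk_J\le3m^2+m+1.$$

Each of these functions is either affine or an affine function plus $|t-y|^p$ with $y\in Y$. Here we extend every arc that occurs in $J$ to all of $J$, which does not change the minimum. In particular, $W_-$ is concave on $J$.

*Step 2: counting on one interval.* Divide the $k_J$ functions into two groups. The first contains the affine function, if present, and those with $y$ to the left of $J$. The second contains those with $y$ to the right.

Within a group, the difference of two functions is affine, strictly convex or strictly concave. The envelope fact applies to each group, and the two envelopes together divide $J$ into at most $2k_J$ subintervals.

If both groups are nonempty, then on each subinterval we compare one function from each. The second derivative of their difference is either nowhere zero or of the form

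$$p(p-1)\big[(t-y)^{p-2}-(y'-t)^{p-2}\big],\qquad y<t<y'.$$

It has at most one zero. By Rolle's theorem the difference has at most three zeros. Hence $W_-$ has at most $8k_J$ points of nondifferentiability in $J$. The same argument applies to $W_+$.

*Step 3: the remaining terms of (7).* On $J$, the terms with $x\in Y$ are lines of slope $\pm\lambda$. So $W$ is the minimum of the concave function $W_-+W_+$ and at most two lines. A concave function exceeds a line on an interval. Taking their minimum therefore preserves concavity and adds at most two points of nondifferentiability. Summing over $J$ proves the lemma. □

### 5.2. Proof of Lemma 5.2

Let $\pi$ range over the maps of $\{0,\dots,m\}$ to itself, with $\pi(0)=0$ and $\pi(m)=m$ in the fixed case. Put

$$A_\pi(f)=\sum_{j=0}^{m-1}|f_{\pi(j+1)}-f_{\pi(j)}|^p,\qquad B_\pi(f)=\sum_{j=0}^m|f_{\pi(j)}-f_j|.$$

By Lemma 2.1, $V(\lambda)=\min_\pi(A_\pi+\lambda B_\pi)$. Almost surely $f$ lies in the open set $U$ of vectors with distinct entries. On $U$, the functions $A_\pi$ and $B_\pi$ are smooth and positively homogeneous of degrees $p$ and $1$.

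Order the pairs $(\pi,\pi')$ once and for all. Label each breakpoint by the first pair such that both maps are optimal there and $B_\pi>B_{\pi'}$. A breakpoint with this label is located at

$$\Lambda_{\pi\pi'}(f)=\frac{A_{\pi'}(f)-A_\pi(f)}{B_\pi(f)-B_{\pi'}(f)}.$$

In particular, a pair labels at most one breakpoint. Let $X_{\pi\pi'}\subset U$ be the Borel set on which it labels a breakpoint in $[\lambda',\lambda'']$. We must bound $\sum_{\pi,\pi'}\mathbb P(X_{\pi\pi'})$.

The function $\Lambda_{\pi\pi'}$ is homogeneous of degree $p-1$. Euler's identity gives $\sum_if_i\,\partial_i\log\Lambda_{\pi\pi'}=p-1$ on $X_{\pi\pi'}$, and so

$$\sum_{\pi,\pi'}\mathbb P(X_{\pi\pi'})\le\frac1{1-p}\sum_{i=0}^m\mathbb E\left[\sum_{\pi,\pi'}\mathbf 1_{X_{\pi\pi'}}\,|f_i|\,\big|\partial_i\log\Lambda_{\pi\pi'}\big|\right]. \tag{9}$$

Fix $i$ and condition on the $f_j$ with $j\ne i$. Regard $h_{\pi\pi'}=\log\Lambda_{\pi\pi'}$ as a function of $t=f_i$. Let $Z_{\pi\pi'}$ be the set of $t$ for which $f\in X_{\pi\pi'}$ and $h'_{\pi\pi'}(t)\ne0$. Since $|t|\rho_i(t)\le\Phi/2$, the conditional expectation of the bracket in (9) is at most

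$$\frac\Phi2\sum_{\pi,\pi'}\int_{Z_{\pi\pi'}}|h'_{\pi\pi'}(t)|\,dt=\frac\Phi2\int_{\log\lambda'}^{\log\lambda''}\sum_{\pi,\pi'}\#\{t\in Z_{\pi\pi'}:h_{\pi\pi'}(t)=s\}\,ds. \tag{10}$$

The equality is the change of variables formula, applied on each interval where $h'_{\pi\pi'}$ does not vanish.

Fix $s$ and put $\lambda=e^s$. A given $t$ is counted for at most one pair, because the breakpoint $\lambda$ has only one label. Suppose $t$ is counted for $(\pi,\pi')$. The smooth functions $A_\pi+\lambda B_\pi$ and $A_{\pi'}+\lambda B_{\pi'}$ both lie above $W$ and equal it at $t$. Their difference is

$$(B_\pi-B_{\pi'})(\lambda-\Lambda_{\pi\pi'}),$$

which has nonzero derivative at $t$. If $W$ were differentiable at $t$, both functions would have derivative $W'(t)$ there. Hence $W$ is not differentiable at $t$.

By Lemma 5.1, the integrand on the right of (10) is $O(m^2)$. Summing over $i$ in (9) proves the lemma. □

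### 5.3. Proof of Lemma 5.3

For $u=u^P$, each $|u_i-f_i|$ is zero or at least $g$. Therefore

$$A(f)\le A(u)+2\sum_i|u_i-f_i|^p\le A(u)+2g^{p-1}B(u).$$

So $f$ is optimal for every $\lambda\ge2g^{p-1}$.

For the lower endpoint, we show that every $A_P$ either equals $\min_QA_Q$ or exceeds it by at least $(1-p)g^p$. In the free case, the minimum is $0$ and every other value is at least $g^p$.

In the fixed case, the path $(0,m)$ has $A_P=|f_m-f_0|^p$. Any other path passes through some $0<c<m$. With $x=|f_c-f_0|$ and $y=|f_m-f_c|$, its excess is at least

$$x^p+y^p-(x+y)^p\ge(2-2^p)g^p\ge(1-p)g^p.$$

The first inequality holds because the left side increases in $x$ and $y$. The second follows from $2^p\le1+p$.

Finally, $0\le B_P\le(m+1)\omega$. For $\lambda$ below the left endpoint of (6), only paths with minimal $A_P$ can be optimal, so $V$ is affine there. □

## 6. The Number of Minimizers in the Worst Case

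**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $0<p<1$, let $M\ge1$ be an integer, and let $m\ge C\,16^M/(1-p)$. Then there are nondecreasing data $f\in\mathbb R^{m+1}$ with $N(f)\ge2^{M^2}$ for both boundary conditions.*

For fixed $p$ we may take $M=\frac14\log_2m-O(1)$, which gives the lower bound in Theorem 1.1(c).

The proof uses four lemmas. The first builds a parametric problem on binary strings. Its idea, to select one more digit of the parameter by combining copies of a smaller instance, comes from [3, 15, 8]. We give a short proof of the version we need. For a binary string $\varepsilon$, let $|\varepsilon|$ be its number of ones and put $h_t(\varepsilon)=\varepsilon_1+\dots+\varepsilon_{t-1}$. We consider costs of the form

$$E(\varepsilon;x,\tau)=\sum_t\varepsilon_t\big(\alpha_t+\beta_t\tau+\gamma_t(x+h_t(\varepsilon))\big), \tag{11}$$

with real coefficients $\alpha_t,\beta_t,\gamma_t$.

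**Lemma 6.1.** *Let $q\ge2$ and $M\ge1$ be integers, and let $L=(q-1)(2^M-1)$. There is a cost (11) on $\{0,1\}^L$ such that $E(\cdot\,;0,\tau)$ has a unique minimizer $\varepsilon^\tau$ for each $\tau\in\{0,\dots,q^M-1\}$. These $q^M$ strings are distinct.*

The next two lemmas place this problem inside (1).

**Definition 6.1.** For an integer $L\ge1$, put $D=4L+4$ and $m_0=2LD$. The *length* of an edge $(a,b)$ is $b-a$. Edges of length $D-1$ are *short*, and edges of length $D+1$ are *long*. A path from $0$ to $m_0$ is *regular* if it consists of $L$ short and $L$ long edges. Its vertices and edges are also called regular.

**Lemma 6.2.** *Let $f_i=i$ for $0\le i\le m_0$, with fixed boundary conditions. There is a compact interval $I\subset[(1-p)/(D+1)^2,\infty)$ of positive length such that, for every $\lambda\in I$, the shortest paths are exactly the regular paths.*

**Lemma 6.3.** *Assign real numbers $y_e,z_e$ to every long regular edge $e$. There is $\xi\in\mathbb R^{m_0+1}$ such that, for the data $f_i=i+\delta\xi_i$ and all sufficiently small $\delta>0$, every regular path $P$ satisfies*

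$$A_P=A^0(\delta)+\delta\sum_{e\in P\text{ long}}y_e+O(\delta^2),\qquad B_P=B^0+\delta\sum_{e\in P\text{ long}}z_e.$$

*Here $A^0(\delta)$ and $B^0$ do not depend on $P$.*

The last lemma lets us change the length of the signal and the boundary condition.

**Lemma 6.4.** *Let $f\in\mathbb R^{m_0+1}$ satisfy $|f_i-f_j|\ge\frac12$ for $i\ne j$. Form $\tilde f$ by replacing the first and last entries by $r_1\ge1$ and $r_2\ge1$ copies of themselves. The fixed-boundary optimal values for $f$ and $\tilde f$ are equal. If $\lambda\min(r_1,r_2)\ge2$, they also equal the free-boundary optimal value for $\tilde f$.*

*Proof of Theorem 6.1.* Apply Lemma 6.1 with $q=2^M$, so that $L<4^M$. Take $I$ from Lemma 6.2. Let $\tau(\lambda)$ be the increasing affine map of $I$ onto $[0,q^M-1]$, and let $\lambda_\tau$ be the preimage of the integer $\tau$.

Encode a regular path by a string of length $2L$, with $1$ for a long edge. Every string of length $L$ occurs as the first half of such a string. After $t$ edges, of which $x$ are long, the path is at

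$$v(t,x)=tD+(2x-t),\qquad|2x-t|\le L. \tag{12}$$

Since $D>2L$, this vertex determines $t$ and $x$. For the long regular edge $e$ leaving $v(t-1,x)$, we may therefore define $y_e$ and $z_e$ by

$$y_e+\lambda z_e=\begin{cases}\alpha_t+\beta_t\tau(\lambda)+\gamma_tx,&t\le L,\\0,&t>L.\end{cases}$$

Take the data from Lemma 6.3. At $\lambda_\tau$, a regular path whose first half is $\varepsilon$ has weight $\delta E(\varepsilon;0,\tau)+O(\delta^2)$, apart from a term independent of the path. By Lemma 6.2 and continuity, no other path is shortest when $\delta$ is small. There are finitely many paths and finitely many values of $\tau$. We can thus choose one $\delta>0$ such that, for each $\tau$, every shortest path at $\lambda_\tau$ has first half $\varepsilon^\tau$. We also require $f_{i+1}-f_i\ge\frac12$ for all $i$.

If $V$ were affine on $[\lambda_\tau,\lambda_{\tau+1}]$, a shortest path at the midpoint would be shortest at both ends. This is impossible because $\varepsilon^\tau\ne\varepsilon^{\tau+1}$. Hence $V$ has at least $q^M-1=2^{M^2}-1$ breakpoints in the interior of $I$.

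Finally, apply Lemma 6.4 with any integers $r_1,r_2\ge2(D+1)^2/(1-p)$. The resulting data are nondecreasing, and their optimal value agrees with $V$ on $I$ for both boundary conditions. Since $m_0$ and $(D+1)^2$ are $O(16^M)$, this produces every $m\ge C\,16^M/(1-p)$. □

### 6.1. Proof of Lemma 6.1

For $0\le k\le M$, put

$$L_k=(q-1)(2^k-1),\qquad\tau_k=q^{M-k}\lfloor\tau/q^{M-k}\rfloor.$$

We construct a cost $E_k$ of the form (11) on $\{0,1\}^{L_k}$, a vector $w^k\in\mathbb R^{L_k}$, and strings $\varepsilon^{k,\tau}$. They will have the following properties for every $\tau\in\{0,\dots,q^M-1\}$.

(i) For every integer $0\le x\le L-L_k$, the string $\varepsilon^{k,\tau}$ is the unique minimizer of $E_k(\cdot\,;x,\tau)$, and the minimum value does not depend on $x$.

(ii) $\sum_tw^k_t\varepsilon^{k,\tau}_t=\tau_k$.

For $k=0$, take the empty string. Suppose the construction is complete for some $k<M$. Put

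$$\theta=q^{M-k-1},\qquad Z(\varepsilon;x)=\sum_tw^k_t\varepsilon_t\,(x+h_t(\varepsilon)).$$

Write a string of length $L_{k+1}$ as $(\varepsilon,\eta,\varepsilon')$, with parts of lengths $L_k$, $q-1$ and $L_k$. With $x'=x+|\varepsilon|+|\eta|$ and $\kappa>0$, define

$$E_{k+1}=E_k(\varepsilon;x,\tau)+E_k(\varepsilon';x',\tau)+\kappa\left[Z(\varepsilon';x')-Z(\varepsilon;x)+\sum_{c=1}^{q-1}\eta_c\left(c\theta-\tfrac12-\tau\right)\right].$$

This has the form (11), because $x'+h_t(\varepsilon')$ is $x$ plus the number of earlier ones in the whole string.

If $0\le x\le L-L_{k+1}$, then both $x$ and $x'$ lie in $[0,L-L_k]$. By (i), the sum of the first two terms is minimal exactly when $\varepsilon=\varepsilon'=\varepsilon^{k,\tau}$, and its value then depends on neither $\eta$ nor $x$. There are finitely many strings and pairs $(x,\tau)$. For a sufficiently small $\kappa$, every minimizer of $E_{k+1}$ therefore has $\varepsilon=\varepsilon'=\varepsilon^{k,\tau}$.

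For such strings, (ii) shows that the bracket equals

$$|\varepsilon^{k,\tau}|\,\tau_k+\sum_{c=1}^{q-1}\eta_c\left(\tau_k+c\theta-\tfrac12-\tau\right).$$

This does not depend on $x$. Its unique minimizer has $\eta_c=1$ exactly for $c\le j$, where $j=\lfloor(\tau-\tau_k)/\theta\rfloor\le q-1$. This proves (i) for $k+1$.

Since $\tau_{k+1}=\tau_k+j\theta$, property (ii) holds with $w^{k+1}=(w^k,\theta,\dots,\theta,0,\dots,0)$, where $\theta$ occurs $q-1$ times. At $k=M$ we have $\tau_M=\tau$, so (ii) shows that the minimizers are distinct. □

### 6.2. Proof of Lemma 6.2

For the ramp, an edge of length $d$ has $B_{ab}=\sum_{j=1}^{d-1}\min(j,d-j)=\lfloor d^2/4\rfloor$. Its weight is

$$\psi(d)=d^p+\lambda\lfloor d^2/4\rfloor.$$

For real $d\ge1$, put $\chi(d)=d^{p-1}+\frac\lambda4(d-d^{-1})$. Then $\psi(d)\ge d\chi(d)$ for integers $d\ge1$, with equality when $d$ is odd. Take $\lambda$ equal to

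$$\lambda^*=2(1-D^{-2})\big[(D-1)^{p-1}-(D+1)^{p-1}\big].$$

This is the value for which $\chi(D-1)=\chi(D+1)$. Call the common value $\nu$. Since $D\ge8$, the mean value theorem gives

$$\frac{2(1-p)}{(D+1)^2}\le\lambda^*<2(1-p).$$

Consequently, for $d\ge1$,

$$\chi''(d)=d^{-3}\left[(1-p)(2-p)d^p-\frac{\lambda^*}2\right]>0.$$

Thus $\psi(d)>\nu d$ for integers $d\notin[D-1,D+1]$. As $D$ is even, $\psi(D\pm1)=\nu(D\pm1)$.

It remains to consider $d=D$. The value $\lfloor D^2/4\rfloor$ is the average of the two values $\lfloor(D\pm1)^2/4\rfloor$. Strict concavity of $d^p$ therefore gives

$$\psi(D)>\tfrac12\big(\psi(D-1)+\psi(D+1)\big)=\nu D.$$

Every path has weight at least $\nu m_0$, with equality exactly when all its edges are short or long. If such a path has $j$ short and $j'$ long edges, then

$$(j-L)(D-1)+(j'-L)(D+1)=0.$$

The integers $D-1$ and $D+1$ are coprime and exceed $L$. Since $j,j'\ge0$, this forces $j=j'=L$.

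So the shortest paths at $\lambda^*$ are exactly the regular paths. They all have the same $A_P$ and $B_P$, and there are finitely many other paths. The conclusion therefore holds on a small interval $I$ around $\lambda^*$, which we choose inside $[\lambda^*/2,\infty)$. □

### 6.3. Proof of Lemma 6.3

We first choose $\xi$ at the regular vertices to control $A_P$. We then change it near the midpoints of the edges to control $B_P$.

Put $c_\pm=p(D\pm1)^{p-1}$. These numbers differ because $p<1$. The coefficient of $\delta$ in the expansion of $A_P$ is

$$c_-(\xi_{m_0}-\xi_0)+(c_+-c_-)\sum_{(a,b)\in P\text{ long}}(\xi_b-\xi_a).$$

Each vertex has at most one incoming long edge. Working from left to right, we can therefore choose $\xi$ at the regular vertices so that

$$(c_+-c_-)(\xi_b-\xi_a)=y_e$$

for every long regular edge $e=(a,b)$. This gives the formula for $A_P$, whatever the other entries of $\xi$ are. Set those entries to zero for now.

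A regular edge $e=(a,b)$ has odd length. At $\delta=0$, the minimum in (3) is attained only at $s_e=(a+b-1)/2$. For any fixed $\xi$ this remains true for small $\delta$, and the data remain increasing. Thus

$$B_{ab}=\lfloor(b-a)^2/4\rfloor+\delta\,\ell_e(\xi),\qquad\ell_e(\xi)=\sum_{a<i\le s_e}(\xi_i-\xi_a)+\sum_{s_e<i<b}(\xi_b-\xi_i).$$

Suppose $a=v(t,x)$. Then $s_e=a+D/2-1$ if $e$ is short, and $s_e=a+D/2$ if $e$ is long. By (12) and $D=4L+4$,

$$tD+L+1\le s_e<s_e+1\le(t+1)D-L-1.$$

Hence neither $s_e$ nor $s_e+1$ is a regular vertex. Moreover, $s_e$ determines $e$. It determines $t$ by the last display. All vertices $v(t,x)$ with this $t$ have the same parity, so $s_e$ also determines the length of $e$, and then $a$.

Let $\zeta^e$ have entry $1$ at $s_e$, entry $-1$ at $s_e+1$, and zeros elsewhere. Then $\ell_e(\zeta^e)=2$. For any other regular edge $e'$, the two nonzero positions either both lie outside $e'$ or both occur in the same sum defining $\ell_{e'}$. Thus $\ell_{e'}(\zeta^e)=0$.

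By adding suitable multiples of the $\zeta^e$ to $\xi$, we can make $\ell_e(\xi)=z_e$ on long regular edges and $\ell_e(\xi)=0$ on short ones. The entries at regular vertices do not change, so both formulas hold. □

### 6.4. Proof of Lemma 6.4

A vector admissible for the fixed-boundary problem for $f$ extends by constants to a vector with the same cost for $\tilde f$. This gives one inequality in each assertion.

For the other, take a minimizer $u$ for $\tilde f$ whose entries are data values. Let $d$ be the smallest value of $|u_i-f_0|$ on the first block of $r_1$ indices. Reset $u$ to $f_0$ on this block. By subadditivity of $t^p$, this increases $A$ by at most $d^p$. It decreases $B$ by at least $r_1d$.

With fixed boundary conditions, $d=0$. With free boundary conditions, either $d=0$ or $d\ge\frac12$, and so $d^p\le2d\le\lambda r_1d$. In both cases the cost does not increase. Treating the last block in the same way gives a minimizer that extends an admissible vector for the fixed-boundary problem for $f$. □

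## 7. Summary

For $0<p<1$, global minimizers of the one-dimensional $L^1pTV$ function can be computed for all $\lambda>0$ with $O(m^2)$ exact real operations per minimizer, after $O(m^2\log m)$ operations of preprocessing. For fixed $p$, the number of minimizers needed is $m^{\Theta(\log m)}$ in the worst case. It is at most $(m+1)K+1$ for integer data in $[0,K]$. Under the noise hypothesis of Theorem 5.1 its expectation is $O(\Phi m^3)$, and the expected total cost is $O(\Phi m^5)$, both up to logarithmic factors.

We have not determined the best constant in the worst-case exponent, which lies between $\frac1{16}$ and $\frac12$. We also do not know the best power of $m$ in (2). Our operation counts do not address the bit complexity of comparing sums of $p$th powers.
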